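# Fast Continual Learning of Similar Tasks via Deliberate Forgetting: An Exponential Separation in a Teacher–Student Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal control has been used to compute replay schedules for neural networks, but numerical solutions do not show how much an optimal protocol can gain, or which slowdowns are unavoidable. We study these questions for online SGD in the high-dimensional, noiseless teacher–student model with $T$ tasks, $T$ erf hidden units and task similarity $\gamma$ close to one. Training starts with every hidden unit aligned with the first teacher, a positive readout that solves the first task, and generic readouts for the others. We prove that joint control of task selection and of a bounded learning rate makes the error decay exponentially, uniformly as $\gamma\to1$. When the initial readouts are probability vectors, reaching error $(1-\gamma)^3$ takes time $\Theta(\log\frac1{1-\gamma})$ under joint control. It takes time $\Omega(\frac1{1-\gamma})$ for every task order with learning rates capped below the single-unit stability threshold, and for uniform interleaving under any fixed cap. Every protocol achieving logarithmic time must temporarily raise the error on the old task far above its value under complete overwriting.

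## 1 Introduction

A network trained on a new task tends to lose what it learned before (McCloskey and Cohen, 1989). Replaying old examples limits the damage, but leaves the learner to decide which task to present at each moment and at what learning rate.

The teacher–student model of Lee et al. (2021, 2022) makes this decision amenable to analysis. In high dimension, online SGD reduces to ordinary differential equations (ODEs) for a few order parameters (Biehl and Schwarze, 1995; Saad and Solla, 1995; Goldt et al., 2019). Mori, Sarao Mannelli and Mignacco (2024) applied Pontryagin's principle to these equations. They found structured replay schedules, and a further gain when the learning rate is optimised too. They also found that optimal replay at a constant learning rate deteriorates as the task similarity $\gamma$ approaches one. With the first layer frozen, they traced this effect to a readout timescale $\alpha_{\rm conv}\propto 1/(1-\gamma)$.

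Pontryagin's conditions are only necessary, and they were solved numerically at a fixed horizon. Two questions therefore remain. Does the divergence of $\alpha_{\rm conv}$ constrain every protocol? Can optimal control gain more than a constant factor in the number of samples?

**Our contribution.** We answer both questions in the same nonlinear model, for any number of tasks. We take $\gamma$ close to one and start from a network that has learned the first task with all its units.

- **Joint control removes the divergence.** The optimal error decays exponentially, with constants that are uniform as $\gamma\to1$. The exponent is at least that of $T$ separate one-unit networks sharing the same samples at their best constant learning rate.
- **Neither control suffices alone.** For readouts initialised as probability vectors, the scale $1/(1-\gamma)$ is a lower bound for every task order at stable learning rates. It is also a lower bound for uniform interleaving at bounded learning rates. Joint control needs exponentially fewer samples.
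- **Fast protocols must forget.** A protocol that specialises the network by time $\alpha_F$ must at some point have error $\Omega((1+\alpha_F)^{-2})$ on the old task, however similar the tasks are.

**Further related works.** Control of order-parameter dynamics goes back to Saad and Rattray (1997). Recent work treats curricula and dropout (Mignacco and Mori, 2025), learning rates in random-feature models (Bordelon and Mori, 2026) and active learning (Cui et al., 2026). Jarvis et al. (2025) study how initialisation affects specialisation, and Sandbrink et al. (2026) how teacher geometry affects learnability. We know of no earlier bounds over all protocols in the present model. Empirically, perturbing weights, forgetting and re-warming the learning rate can all help (Ash and Adams, 2020; Zhou et al., 2022; Lyle et al., 2025).

Several ideas in the proofs have precedents. Noise-driven motion along a manifold of minima is analysed by Blanc et al. (2020) and Li et al. (2022). Duplicated units and their slow convergence appear in Fukumizu and Amari (2000) and Xu and Du (2023). Our moment estimate resembles those for finite mixtures (Heinrich and Kahn, 2018), and our approximate conservation law is a relative of the balance laws of Du et al. (2018). We also use Łojasiewicz's length argument, the enlargement of control systems by limits (Jurdjevic, 1997), and the retraction method of Ważewski (1947).

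## 2 Model-based theoretical framework

There are $T\ge2$ tasks and $T$ hidden units. Inputs $x\in\mathbb R^N$ are standard Gaussian, and we absorb the factor $1/\sqrt N$ into the weights. Let $g(z)=\operatorname{erf}(z/\sqrt2)$ and $g_w(x)=g(w\cdot x)$. Task $t$ has labels $g_{a_t}(x)$, where $|a_t|=1$.

The student has shared weights $w_1,\dots,w_T$ and one readout $v_t\in\mathbb R^T$ per task. The readouts are the rows of a matrix $V$. The residuals, the generalisation errors and the objective are

$$\Delta_t=\sum_k v_{tk}\,g_{w_k}-g_{a_t},\qquad \varepsilon_t=\tfrac12\mathbb E\,\Delta_t^2,\qquad h=\frac1T\sum_t\varepsilon_t .$$

Put $\delta=\max_t|a_t-a_1|$. The teachers have *similarity* $\gamma$ if $a_s\cdot a_t=\gamma$ for all $s\ne t$. In that case $\delta^2=2(1-\gamma)$.

**Training dynamics.** The state $X$ consists of $V$ and the Gram matrix of all student and teacher vectors. Time $\alpha$ is the number of samples divided by $N$. Suppose task $t$ is drawn with probability $\nu_t$ and the learning rate is $\eta$. The $N\to\infty$ equations of Lee et al. (2021) and Mori et al. (2024) read

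$$\frac{dX}{d\alpha}=\sum_t\nu_t\left[\eta\,G_t(X)+\eta^2N_t(X)\right].\tag{1}$$

The field $G_t$ is induced by gradient flow on $\varepsilon_t$:

$$\dot w_k=-v_{tk}\,\mathbb E[\Delta_t\,g'(w_k\cdot x)\,x],\qquad \dot v_{tk}=-\mathbb E[\Delta_t\,g_{w_k}].$$

The noise field $N_t$ changes only the overlaps $Q_{kl}=w_k\cdot w_l$, at rate

$$(N_t)_{kl}=v_{tk}v_{tl}\,\mathbb E[\Delta_t^2\,g'(w_k\cdot x)\,g'(w_l\cdot x)].$$

Both fields are smooth in $X$. All our results concern Eq. (1).

**Protocols.** A protocol is a piecewise constant choice of $\nu(\alpha)$ and $\eta(\alpha)\ge0$. *Interleaving* means $\nu_t\equiv1/T$. On a finite horizon, rapid alternation between tasks approximates any mixture. Our bounds therefore also hold when only one task may be selected at a time.

**Initial condition.** Let $u=\mathbf 1/T$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Write

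$$v_t=(1+\sigma_t)u+p_t,\qquad p_t=\Pi v_t,$$

and let $\bar V$ have rows $\bar v_t=u+p_t$. We assume throughout:

> **(H)** Initially $w_k=a_1$ for all $k$, and $V=V_0$. The readout $v_1$ has positive entries summing to one, no readout is zero, and $\bar V_0$ is invertible.

Thus task 1 has been learned perfectly and is shared among all units. Such solutions attract nearby gradient-flow trajectories on task 1 (Lemma 3). The last two conditions hold almost surely if the new readouts are Gaussian, or uniform on the probability simplex.

## 3 Results

### 3.1 Joint control of task selection and learning rate

For standard Gaussian $z$, put

$$A=\mathbb E\,g'(z)^2=\frac{2}{\pi\sqrt3},\qquad B=\mathbb E\,g'(z)^4=\frac4{\pi^2\sqrt5}.$$

The Gram matrix of $g(z)$ and $zg'(z)$ is $\begin{pmatrix}1/3&A/2\\A/2&A/3\end{pmatrix}$. Let $\lambda\approx0.0161$ be its smaller eigenvalue.

Linearising a one-unit network around its teacher gives the error decay rate $\min\{2\eta\lambda,\ 2\eta A-\eta^2B\}$. This rate is positive for $0<\eta<\eta_c$, where

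$$\eta_c=2A/B=\pi\sqrt{5/3}\approx4.06 .$$

Its maximum, attained at $\eta_*=2(A-\lambda)/B$, is $\kappa_*=2\eta_*\lambda\approx0.125$.

**Theorem 1.** *Assume (H) and fix $0<\kappa<\kappa_*$. There are constants $C,\eta_{\max},\delta_0>0$, depending only on $T$, $V_0$ and $\kappa$, with the following property. For all unit teachers with $\delta\le\delta_0$ and every horizon $\alpha_F$, some protocol with $\eta\le\eta_{\max}$ achieves*

$$h(\alpha_F)\le C\,e^{-\kappa\alpha_F/T}.$$

### 3.2 The impact of restricting the protocol

An error well below $(1-\gamma)^2$ forces each unit to specialise to its own teacher (Lemma 5). The next theorem describes what it takes to get there.

**Theorem 2.** *Assume (H) and let the teachers have similarity $\gamma<1$. There are $c>0$ and $\gamma_0<1$, depending on $T$ and $V_0$, such that the following hold for $\gamma>\gamma_0$.*

**(a)** *Every protocol satisfies $h(\alpha)\ge c(1-\gamma)^2e^{-\alpha}$.*

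**(b)** *Suppose $|v_1(0)-v_2(0)|^2<2$. Under interleaving, $h(\alpha)\ge c(1-\gamma)^2$ as long as $\int_0^\alpha\eta\le c/(1-\gamma)$.*

**(c)** *Suppose the rows of $V_0$ are probability vectors, and fix $\bar\eta<\eta_c$. Every protocol with $\eta\le\bar\eta$ has $h(\alpha)\ge c(1-\gamma)^2$ for $\alpha\le c/(1-\gamma)$. Here $c$ and $\gamma_0$ also depend on $\bar\eta$.*

**(d)** *Every protocol with $h(\alpha_F)<c(1-\gamma)^2$ satisfies*

$$\max_{\alpha\le\alpha_F}\varepsilon_1(\alpha)\ge\frac{c}{(1+\alpha_F)^2}.$$

If the rows of $V_0$ are probability vectors, the hypothesis of (b) holds automatically. The two theorems then give the following separation.

**Corollary.** *Assume (H), with the rows of $V_0$ probability vectors. As $\gamma\to1$, the least time needed to reach $h\le(1-\gamma)^3$ is:*

| Task selection | Learning rate | Time |
|---|---|---|
| arbitrary | any schedule with a fixed cap below $\eta_c$ | $\Omega\big(1/(1-\gamma)\big)$ |
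| interleaved | any schedule with any fixed cap | $\Omega\big(1/(1-\gamma)\big)$ |
| arbitrary | any schedule with cap $\eta_{\max}$, or no cap | $\Theta\big(\log\frac1{1-\gamma}\big)$ |

*Every protocol that does so in logarithmic time has peak error $\Omega\big(\log^{-2}\frac1{1-\gamma}\big)$ on task 1.*

For comparison, replacing every hidden unit by a new teacher costs only $O(1-\gamma)$ on task 1. A fast protocol must do far more damage than this, and then repair it. The first row of the table includes every replay schedule at $\eta=1$, in particular the focus-then-revise rule of Mori et al. (2024).

### 3.3 Interpretation of the fast protocol

When the teachers coincide, every state with $w_k=a_1$ and $V\mathbf 1=\mathbf 1$ has zero error. For $\gamma$ slightly below one, this manifold becomes a nearly flat valley with $T(T-1)$ slow directions. The protocol crosses the valley using SGD noise, whose effect does not vanish as $\gamma\to1$.

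1. **Heating.** An unstable learning rate raises the error to a small fixed level, if it is not already there.
2. **Steering.** Short bursts at a high learning rate inject noise along a chosen readout. Training on other tasks then removes this noise and displaces their readouts. Suitable sequences bring $V$ close to any prescribed point near a permutation matrix, in a time independent of $\gamma$.
3. **Revision.** Interleaving at $\eta_*$ removes the remaining error. A topological argument shows that some choice of the steering endpoint cancels all the slow modes.

## 4 Discussion

**Conclusion.** For similar tasks and an unspecialised start, task order and learning rate together achieve what neither achieves alone. The readout timescale of Mori et al. (2024) is a real barrier for two broad classes of protocols, and joint control removes it. Keeping the old error small throughout training is incompatible with reaching a small final error quickly.

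**Limitations and perspectives.** The limit $N\to\infty$ is taken first, and labels are noiseless. The constants come from compactness arguments and may be very large, so we make no claim at short horizons. The protocol of Theorem 1 is tuned to the teachers' overlaps and to $V_0$.

We do not treat moderate similarity, or initial states with unused units. We do not claim that the timescales in Theorem 2(b) and (c) are sharp. The optimal long-time exponent lies between $\kappa_*/T$ and $1$, and its exact value remains open.

## A Details on the dynamics near duplicated units

We realise all vectors in $\mathbb R^{2T}$, and write $\|\cdot\|$ and $\|\cdot\|_4$ for the Gaussian $L^2$ and $L^4$ norms. All derivatives of $g$ are bounded, so the Taylor remainders below hold in every $L^p$ with $p<\infty$. Constants $c,C$ may change between lines. For a unit vector $a$ we write $z=a\cdot x$ and $\xi^\perp=\xi-(\xi\cdot a)a$.

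We use two elementary facts.

- Along $N_t$, overlaps with the teachers are constant. For $b$ in the teachers' span, $|w_k-b|^2$ grows at rate $(N_t)_{kk}$.
- For nonzero vectors $w$ that are distinct up to sign, the functions $g'(w\cdot x)$ are linearly independent, and so are the $g_w$. Indeed, on a generic line the former are Gaussians of distinct widths, and are proportional to the derivatives of the latter.

### A.1 Generalisation error in terms of moments

**Lemma 1.** *Let $|a|=1$, $d_k=w_k-a$ and $\Delta=\sum_kv_kg_{w_k}-g_a$, with $v\in\mathbb R^T$ arbitrary. Put $M_0=\sum_kv_k-1$ and $M_j=\sum_kv_kd_k^{\otimes j}$ for $j\ge1$. If $r=\max_k|d_k|$ is small enough, then*

$$\|\Delta g'(z)\|\asymp\|\Delta\|\asymp\|\Delta\|_4\asymp\sum_{j=0}^T|M_j|.$$

*The threshold on $r$ and the constants depend only on $T$.*

*Proof.* Fix $x$. Interpolate $y\mapsto g(z+y)$ at the nodes $0,d_1\cdot x,\dots,d_T\cdot x$, counted with multiplicity, by a polynomial $\sum_{j\le T}c_jy^j$. Newton's formula gives $c_j=g^{(j)}(z)/j!+O(r(1+|x|)^T)$. With $M_j[x]=\langle M_j,x^{\otimes j}\rangle$,

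$$\Delta=\sum_{j\le T}c_jM_j[x]=\tilde\Delta+O\Big(r\sum_{j\le T}|M_j|\Big),\qquad\tilde\Delta=\sum_{j\le T}\frac{g^{(j)}(z)}{j!}M_j[x].$$

The linear map from symmetric tensors $(M_j)$ to $\tilde\Delta$ is injective. For $j\ge1$, a nonzero $j$th term is $g'(z)$ times a polynomial of degree exactly $2j-1$. The term $j=0$ is the only one that does not decay as $z\to\infty$. Equivalence of norms in finite dimension proves the claim for $\tilde\Delta$, and the remainder is absorbed for small $r$. ∎

Consequently, if every $w_k$ is within a small distance $r$ of $a_t$, then

$$(N_t)_{kl}=n_t\,v_{tk}v_{tl}\,(1+O(r)),\qquad n_t=\|\Delta_tg'(a_t\cdot x)\|^2\asymp\varepsilon_t.\tag{2}$$

### A.2 Fast and slow variables

Take $a=a_1$ and fix $\vartheta\in(0,1]$. For invertible $\bar V$, define

$$\xi_k=w_k-\sum_t(\bar V^{-1})_{kt}a_t,\qquad \Phi=\sum_k\big[(\xi_k\cdot a)^2+\vartheta|\xi_k^\perp|^2\big]+\frac{|\sigma|^2}T,\qquad\beta=|\bar V-I|.$$

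Matrix norms are Frobenius norms. Also put

$$r=\delta+\sqrt\Phi,\qquad \zeta_t=\sum_k\bar v_{tk}\xi_k,\qquad\ell_t=|\sigma_t|+|\zeta_t|,\qquad m=r\sqrt\Phi+\beta\delta^2 .$$

**Lemma 2.** *Let $\bar V$ range over a compact set of invertible matrices, let $\eta$ be bounded, and let $r$ be small. Then $\|\Delta_t\|_4\le C(\ell_t+m)$. While task $t$ is trained,*

$$\Big|\frac{d\bar V}{d\alpha}\Big|\le C\eta r(\ell_t+m),\qquad\frac{d\Phi}{d\alpha}\le-\eta D_t+C\eta\,(r\ell_t^2+\ell_tm+m^2),$$

*where*

$$D_t=(2-\vartheta\eta|\bar v_t|^2)\,\|\sigma_tg(z)+(\zeta_t\cdot a)zg'(z)\|^2+\vartheta\,(2A-\eta|\bar v_t|^2B)\,|\zeta_t^\perp|^2 .$$

*Proof.* The rows of $\bar V^{-1}$ sum to one. Hence $|w_k-a_t|\le Cr$ for all $k$, and $|w_t-a_t|\le C(\sqrt\Phi+\beta\delta)$. Since $|\bar v_{tk}|\le\beta$ for $k\ne t$, we get $\sum_k|\bar v_{tk}||w_k-a_t|^2\le Cm$. Also $\zeta_t=\sum_k\bar v_{tk}(w_k-a_t)$. Taylor expansion gives

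$$\Delta_t=\Lambda_t+O(m),\qquad \Lambda_t=\sigma_tg(z)+g'(z)\,\zeta_t\cdot x .$$

This proves the bound on $\Delta_t$. The bound on $d\bar V/d\alpha$ follows because $\Pi$ removes the common part of the $g_{w_k}$, leaving $O(r)$.

Let $\Lambda_t^\vartheta$ be $\Lambda_t$ with $\zeta_t^\perp$ multiplied by $\vartheta$. There are three contributions to $d\Phi/d\alpha$.

- The gradient motion of $w$ and $\sigma_t$ gives $-2\eta\,\mathbb E[\Delta_t\Lambda_t^\vartheta]+O(\eta\|\Delta_t\|r\sqrt\Phi)$.
- The motion of $\bar V$ changes $\xi$ at rate $O(\delta\,|d\bar V/d\alpha|)$, which fits in the same remainder.
- The noise gives $\vartheta\eta^2\operatorname{tr}N_t=\vartheta\eta^2|\bar v_t|^2\|\Delta_tg'(z)\|^2+O(\eta^2r\|\Delta_t\|_4^2)$.

Replace $\Delta_t$ by $\Lambda_t$. The term $D_t$ results from $g'^2\le1$ and the independence of $z$ and $\zeta_t^\perp\cdot x$. ∎

We call the flow of $\frac1T\sum_tG_t$ **cooling**. Take $\delta=0$, divide the estimates by $\eta$ and let $\eta\to0$. Since $\sum_t\ell_t^2\asymp\Phi$, cooling satisfies $\dot\Phi\le-c\Phi$ and $|\dot{\bar V}|\le C\Phi$. It therefore sends a small $r$ to zero exponentially fast, and changes $\bar V$ by $O(r^2)$ in total.

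### A.3 Training a single positive readout

Let $v$ be a positive probability vector and let $\omega\perp\mathbf 1$. Define a symmetric matrix $\Omega=\Omega(v,\omega)$ and a vector $\chi$ by

$$\Omega v=\omega,\qquad(v_k+v_l)\,\Omega_{kl}=\omega_kI_{kl}+v_k\chi_l+\chi_kv_l.\tag{3}$$

Eliminating $\Omega$ leaves a square linear system for $\chi$. If $\omega=0$, then

$$0=\chi^\top\Omega v=\tfrac12\sum_{k,l}\frac{(v_k\chi_l+\chi_kv_l)^2}{v_k+v_l},$$

so $\chi=0$. Thus (3) has a unique solution, smooth in $v$ and linear in $\omega$.

**Lemma 3.** *Consider gradient flow on one task, with teacher $a$ and readout $v=(1+\sigma)u+p$. Put $d_k=w_k-a$ and $r^2=\sigma^2+\sum_k|d_k|^2$. Suppose that $v^\circ=u+p(0)$ lies in a compact set of positive vectors and that $r_0=r(0)$ is small. Then $r\to0$, uniformly in the initial condition, and the trajectory has length $O(r_0)$. Moreover,*

$$J=\omega\cdot v-\tfrac12\sum_{k,l}\Omega_{kl}(v^\circ,\omega)\,d_k\cdot d_l$$

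*varies by $O(r_0^3)$ along the entire trajectory.*

*Proof.* We work while $v$ is near $v^\circ$ and $r$ is small. The length bound will show that this always holds. Positivity gives $\operatorname{tr}M_2\ge c\sum|d_k|^2$, so Lemma 1 yields

$$r^2+|\sigma|+|M_1|\le C\|\Delta\|.$$

We also have $\Delta=\sigma g+g'M_1[x]+\frac12g''M_2[x]+O(r^3)$.

*Gradient inequalities.* Vary $w_k$ in the direction $(d_k+M_1)/2$ and $v$ in the direction $\sigma u$. This direction has norm $O(r)$, and the derivative of $\Delta$ along it is $\Delta+O(r\|\Delta\|)$. Hence

$$\varepsilon\le Cr|\nabla\varepsilon|,\qquad|\nabla\varepsilon|\ge c\,\varepsilon^{3/4}.\tag{4}$$

Now vary every $w_k$ in the direction $M_1$ and $v$ in the direction $\sigma u$. This direction has norm $O(\|\Delta\|)$, and the derivative is $\Delta+O(r^2+r\|\Delta\|)$. So $|\nabla\varepsilon|\ge c\,\varepsilon^{1/2}$ whenever $\|\Delta\|\ge C_1r^2$, for a large constant $C_1$.

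*Length.* A gradient trajectory on which $|\nabla\varepsilon|\ge c\,\varepsilon^{1-s}$ has length at most $\varepsilon(0)^s/(cs)$. Until $\|\Delta\|\le C_1r^2$ first holds, the length is therefore $O(\varepsilon(0)^{1/2})=O(r_0)$. At that time $\varepsilon=O(r_0^4)$, and (4) bounds the remaining length by $O(r_0)$. Uniform convergence follows from $\dot\varepsilon\le-c\,\varepsilon^{3/2}$.

*Conservation.* Let $F(w)=\mathbb E[\Delta g_w]$, so that $\dot v_k=-F(w_k)$ and $\dot d_k=-v_k\nabla F(w_k)$. Since $v-v^\circ=O(r_0)$ and $|\nabla F(w_k)|\le C|\nabla\varepsilon|$,

$$\dot J=-\sum_k\omega_kF(w_k)+\sum_{k,l}\Omega_{kl}v_k^\circ\,\nabla F(w_k)\cdot d_l+O(r_0^2|\nabla\varepsilon|).$$

Expand $F$ to second order at $a$, at a cost $O(\|\Delta\|r^3)$. The constant term vanishes because $\omega\perp\mathbf 1$. The linear terms cancel because $\Omega v^\circ=\omega$. By (3), the quadratic terms sum to

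$$\Big(\sum_kv_k^\circ d_k\Big)^{\!\top}\nabla^2F(a)\Big(\sum_l\chi_ld_l\Big)=O\big((|M_1|+r_0r)\,\|\Delta\|\,r\big).$$

This term and the Taylor remainder are both $O(r_0\varepsilon)$. By (4), $\dot J=O(r_0^2|\nabla\varepsilon|)$. Integrating and using the length bound completes the proof. ∎

## B Steering the readouts when the teachers coincide

In this appendix all teachers equal $a$. Let $[V]$ be the state with readouts $V$ and all $w_k=a$. Let $\mathcal V$ be the set of invertible matrices with $V\mathbf 1=\mathbf 1$. We use $r$ from Section A.2 with $\vartheta=1$, so that $r^2=\sum_k|w_k-a|^2+|\sigma|^2/T$.

Call a state **live** if $w_1,\dots,w_T,a$ are linearly independent. In a live state every $\Delta_t$ is nonzero. Noise preserves liveness because it adds a positive semidefinite matrix to the Gram matrix of the $w_k^\perp$. Gradient flow preserves it because, by Gaussian integration by parts, the $w_k^\perp$ obey a homogeneous linear ODE.

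Let $\Theta_b=\{\theta\in\mathbb R^{T\times T}:\theta\mathbf 1=0,\ |\theta|\le b\}$. A **programme** is a fixed finite list of fields $\sum_t\nu_tG_t$ or $\sum_t\nu_tN_t$, followed for durations that depend continuously on $\theta\in\Theta_b$.

Protocols approximate any programme uniformly in $\theta$. For a gradient segment of duration $\tau$, use a small $\eta$ for time $\tau/\eta$. For a noise segment, use a large $\eta$ for time $\tau/\eta^2$.

A continuous family $V:\Theta_b\to\mathcal V$ is **attainable** from $X$ if programmes lead from $X$ to live states arbitrarily close to $[V(\theta)]$, uniformly in $\theta$. Uniform limits in $\mathcal V$ of attainable families are attainable.

**Proposition.** *Let $V_0$ satisfy (H). There are $b>0$ and a neighbourhood of $[V_0]$ with the following property. From every state in it with coinciding teachers and $h>0$, the family $\theta\mapsto I+\theta$ on $\Theta_b$ is attainable, after a permutation of the hidden units.*

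### B.1 Pulses

Fix $V\in\mathcal V$ and a **source** task $s$. Start with $y=v_s\in\mathbb R^T$ and a matrix $Z=0$, with rows $Z_t$. Apply a sequence of training mixtures, keeping $V$ frozen:

$$\dot y=-A\sum_t\nu_t(v_t\cdot y)v_t,\qquad\dot Z_t=-A\nu_t(v_t\cdot y)\,\Pi y.\tag{5}$$

Training task $t$ alone for time $\tau$ has the effect

$$y\mapsto y-cv_t,\qquad Z_t\mapsto Z_t-c\,\Pi y+\frac{c^2}2p_t,\qquad c=\big(1-e^{-A|v_t|^2\tau}\big)\frac{v_t\cdot y}{|v_t|^2}.\tag{6}$$

We allow two endings.

- **Exhaustion.** Durations, or the number of segments, may be infinite. We require that finite truncations give $y\to0$ and $Z$ converging to a smooth limit, locally uniformly in $V$.
- **Absorption.** If $v_1$ is positive, we may stop after finitely many finite segments. We then add to $Z_1$ the vector in $\mathbf 1^\perp$ whose product with each $\omega\perp\mathbf 1$ is $-\frac12y^\top\Omega(v_1,\omega)y$.

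The resulting smooth vector field $Z(V)$ is a **pulse field**.

**Lemma 4.** *Let $Z^{(i)}$ be finitely many pulse fields on an open subset of $\mathcal V$, and let $c_i(\theta,\tau)\ge0$ be continuous. Suppose $V(\theta,\tau)$ solves $\partial_\tau V=\sum_ic_iZ^{(i)}(V)$ in that set for $0\le\tau\le1$. If $V(\cdot,0)$ is attainable, so is $V(\cdot,1)$.*

*Proof.* We first implement one Euler step. Start from a live state with $r\le\rho$ and $\bar V=V$ in a compact set. Put $R_{kl}=(w_k-a)\cdot(w_l-a)$, and let $c\ge0$ be bounded.

Follow $N_s$ until $\operatorname{tr}R$ has increased by $c\rho|\bar v_s|^2$. Since $\operatorname{tr}N_s>0$ on live states, the duration is finite and depends continuously on $c$ and on the state. By (2),

$$R=c\rho\,\bar v_s\bar v_s^\top+O(\rho^{3/2}).$$

The quantities $\sigma_t$ and $w_k\cdot a-1$ are still $O(\rho)$. In overlap coordinates the state is thus within $O(\rho)$ of the equilibrium $[V]$, and it remains so during gradient segments of bounded duration.

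On these segments $\Delta_t=g'(z)\sum_kv_{tk}\,w_k^\perp\cdot x+O(\rho)$. Training task $t$ therefore gives

$$\dot R=-A(v_tv_t^\top R+Rv_tv_t^\top)+O(\rho^{3/2}),\qquad\dot p_t=-A\,\Pi Rv_t+O(\rho^{3/2}).$$

Comparison with (5) yields $R=c\rho\,yy^\top+O(\rho^{3/2})$ and $\bar V=V+c\rho Z+O(\rho^{3/2})$.

For absorption, follow $G_1$ long enough that $r=O(\rho)$. Lemma 3 gives the prescribed increment of $p_1$, multiplied by $c\rho$, with error $O(\rho^{3/2})$. Cooling then restores $r\le\rho$ and moves $\bar V$ by $O(\rho^2)$.

For exhaustion, fix a tolerance $\iota>0$. Truncate so that $|y|^2$ and the error in $Z$ are at most $\iota$. Cooling then restores $r\le\rho$ and moves $\bar V$ by $O(\iota\rho)+o(\rho)$.

In both cases the gradient durations can be chosen independently of the state. We end in a live state with

$$r\le\rho,\qquad\bar V=V+c\rho Z(V)+O(\iota\rho)+o(\rho),$$

uniformly in the starting state. Now approach $[V(\theta,0)]$, cool until $r\le\rho$, and perform $1/\rho$ rounds of these steps, with amplitudes $c_i(\theta,j\rho)$ in round $j$. Grönwall's inequality proves the claim as $\rho$, then $\iota$ and the initial error, tend to zero. ∎

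The simplest pulse uses source $t$ and trains task $t$ for infinite time. By (6), its only nonzero row is $Z_t=-p_t/2$. We can therefore **shrink** any $p_t$ at will.

### B.2 Proof of the Proposition

Let $f_t$ be the $t$th standard basis vector minus $u$, and put $q_t=f_t+\theta_t$, where $\theta_t$ is the $t$th row of $\theta$. The target is $p_t=q_t$ for all $t$.

**Step 1: becoming live.** Follow $\frac1T\sum_tN_t$ for a short time. Some $\Delta_t$ is nonzero and $v_t\ne0$, so some $w_k$ immediately differs from $a$. Since $v_1$ is positive, Lemma 1 gives $\Delta_1\ne0$. Then every $w_k^\perp$ is nonzero at positive times, and hence so is every $\Delta_t$.

Each $|w_k-w_l|^2$ is nondecreasing. Where it vanishes, its derivative is

$$\frac1T\sum_t(v_{tk}-v_{tl})^2\,\|\Delta_tg'(w_k\cdot x)\|^2.$$

This is positive for $k\ne l$, because invertibility of $\bar V$ forces the columns of $V$ to differ. The units thus become distinct, and the functions $g'(w_k\cdot x)$ independent. The analytic function $\Delta_1$ is nonzero almost everywhere, so $N_1$ is positive definite. The state is now live.

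**Step 2: normalising the readouts.** Follow $G_1$ until $\sigma_1$ and all $w_k-a$ have size at most $\rho$. By Lemma 3 this changes $v_1$ only slightly. Then alternate two operations: follow $\sum_{t\ge2}G_t$ for time $\rho$, and follow $G_1$ long enough to restore the same bounds.

In each cycle, for $t\ge2$, $\sigma_t$ changes by $-T\sigma_t\rho/3+O(\rho^2)$ and $p_t$ changes by $O(\rho^2)$. By Lemma 3, $p_1$ also changes by $O(\rho^2)$. After $\tau/\rho$ cycles, with $\tau$ large and then $\rho$ small, all $\sigma_t$ are small and $\bar V$ is nearly unchanged. Cooling now shows that some constant family in $\mathcal V$ is attainable.

**Step 3: making one readout uniform.** Write $u=\sum_tc_tv_t$. The coefficients sum to one, so some $c_t$ is positive. Replacing $v_t$ by $(1-\tau)v_t+\tau u$ multiplies $\det V$ by $1-\tau+\tau c_t$, which is positive for $0\le\tau\le1$. We can thus shrink $p_t$ to zero within $\mathcal V$, in the limit.

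Relabel this task as task 1. Then $v_1=u$, and $p_2,\dots,p_T$ form a basis of $\mathbf 1^\perp$. Swapping two hidden units if necessary gives this basis the orientation of $f_2,\dots,f_T$.

**Step 4: moving the other readouts.** Consider the following pulses at $v_1=u$, for distinct $s,t\ge2$. Each training segment has unit duration, and each pulse ends by absorption. Their effects on rows $2,\dots,T$ follow from (6).

- Source 1, train $t$. Then $Z_t$ is a positive multiple of $p_t$. Together with shrinking, this rescales $p_t$ in either direction.
- Source $s$, train $t$. If the readouts are near $u$, this subtracts a positive multiple of $p_s$ from $p_t$, up to rescaling.
- Source 1, train $s$, then train $t$. If the readouts are near $u$, the first segment leaves $\Pi y$ a negative multiple of $p_s$, with $v_t\cdot y>0$. So this adds a positive multiple of $p_s$ to $p_t$, up to rescalings.

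Rescalings and shears of both signs produce every velocity of the basis $(p_2,\dots,p_T)$, with continuous nonnegative coefficients. Bases of a given orientation form a connected set. For any $L>0$ we can therefore prescribe the following path: shrink the basis, deform it while small to a multiple of $(q_2,\dots,q_T)$, and expand it to $(Lq_2,\dots,Lq_T)$.

These pulses also give $p_1$ a bounded velocity. Add the shrinking field of task 1 with a large coefficient $K$. Then $p_1=O(1/K)$ throughout, and by Grönwall's inequality the other rows follow the prescribed path up to $O(1/K)$. Letting $K\to\infty$ shows that

$$p_1=0,\qquad p_s=Lq_s\quad(s\ge2)$$

is attainable for every $L$.

**Step 5: releasing the first readout.** Let $\mathcal C=\{p\perp\mathbf 1:p\cdot f_s<0\text{ for all }s\ge2\}$. This open convex cone contains $f_1$. Each $p\in\mathcal C$ is a combination of $f_2,\dots,f_T$ with strictly negative coefficients, because

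$$p=\sum_{s\ge2}(p\cdot f_s-p\cdot f_1)f_s\qquad\text{and}\qquad p\cdot f_1>0.$$

We move $p_1$ into $\mathcal C$ using sources $s\ge2$ followed at once by absorption. These pulses change only $p_1$.

Suppose $T\ge3$. The solution of (3) at $v=u$ is $\Omega=\frac T2\operatorname{diag}(\omega)+\frac12(\mathbf 1\omega^\top+\omega\mathbf 1^\top)$. Sum the pulses over $s\ge2$ with weights $L^{-2}$. As $L\to\infty$, the sum converges locally uniformly to a smooth field. Its value at $p_1=0$, $\theta=0$ is

$$-\frac T4\sum_{s\ge2}\Pi(f_s\circ f_s)=\frac{T-2}4f_1,$$

where $\circ$ is the entrywise product. A short flow at $\theta=0$ thus ends at a point $p^\dagger\in\mathcal C$. For small $b$ and large $L$, all endpoints are close to $p^\dagger$.

Suppose $T=2$. Take $\omega=(1,-1)$ and write $v_1=u+\psi\omega/2$ and $v_2=v_1-\psi'\omega/2$, where $0\le\psi<1$ and $\psi'>\psi$. Solving (3) gives $\Omega_{12}=-\psi/(1+\psi^2)$ and $\omega^\top\Omega\omega=-4\psi^3/(1-\psi^4)$. Hence

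$$\dot\psi=-\tfrac12v_2^\top\Omega v_2=\psi'-\frac\psi2+\frac{\psi'^2\psi^3}{2(1-\psi^4)}>0 .$$

We can therefore move $p_1$ to $p^\dagger=f_1/2$.

In both cases, fix a compact convex set $\mathcal C_0\subset\mathcal C$ with $p^\dagger$ and $f_1$ in its interior. Take $b$ small enough that $q_1$ and, for large $L$, all the above endpoints lie well inside $\mathcal C_0$. Decrease $b$ further so that every $p\in\mathcal C_0$ satisfies $p\cdot q_s<0$ for $s\ge2$ and is a strictly negative combination of $q_2,\dots,q_T$. These choices do not depend on $L$.

**Step 6: moving the first readout to its target.** The target $u+q_1$ need not be positive, so absorption is no longer available. The large readouts take over its role.

Let $\hat n$ be the unit normal to $v_2,\dots,v_T$, signed so that $\hat n=\mathbf 1/\sqrt T+O(1/L)$. Training tasks $2,\dots,T$ together for infinite time projects $y$ onto $\hat n$. Call this operation *filtering*. The nonzero eigenvalues of $\sum_{s\ge2}v_sv_s^\top$ are of order $L^2$, so by (5) filtering changes each $Z_s$ by $O(|y|^2/L)$.

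Alternate filtering with infinite-time training on task 1. Each cycle multiplies a vector parallel to $\hat n$ by $1-(\hat n\cdot v_1)^2/|v_1|^2$, which is uniformly less than one. The increments form geometric series, so this defines pulse fields by exhaustion. Since $\Pi\hat n=O(1/L)$, Eq. (6) gives the following two types.

- Source 1, filtering first, gives $Z_1=k\,p_1+O(1/L)$ with $k>0$.
- Source $s\ge2$ with weight $L^{-2}$, training task 1 first, gives
$$Z_1=-\frac{p_1\cdot q_s}{|v_1|^2}\,q_s+k_s\,p_1+O(1/L).$$

Here $k$ and $k_s$ are smooth and independent of $L$, and the other rows are $O(1/L)$. The same estimates hold uniformly when $p_s/L$ is near $q_s$, with $p_s/L$ in place of $q_s$.

As $L\to\infty$, these fields and shrinking provide the velocities $\pm p_1,q_2,\dots,q_T$ for $p_1\in\mathcal C_0$. They positively span $\mathbf 1^\perp$, because $p_1$ is a strictly negative combination of the $q_s$. Choose continuous nonnegative coefficients that, in the limit, move $p_1$ along the segment to $q_1$. Grönwall's inequality in the variables $(p_1,p_s/L)$ shows that the true flow ends at

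$$p_1=q_1+O(1/L),\qquad p_s/L=q_s+O(1/L).$$

Finally, shrink each $p_s$, $s\ge2$, by the factor $L$.

The matrix $V$ stays invertible in Steps 5 and 6. Indeed, if $p_1=-\sum_{s\ge2}x_sp_s$, then $V$ is singular only when $1+\sum_sx_s=0$. The $x_s$ are $O(1/L)$ in Step 5 and positive in Step 6.

We have attained a family $I+\theta+O(1/L)$. Letting $L\to\infty$ proves the Proposition. ∎

## C Proof of Theorem 1

Fix $\kappa<\kappa_1<\kappa_*$. We construct the three phases in reverse order.

**Revision.** Interleave at $\eta=\eta_*$. At $\bar V=I$, the identity $2\eta_*\lambda=2\eta_*A-\eta_*^2B=\kappa_*$ gives

$$\sum_t\eta_*D_t\ge(1-\vartheta\eta_*/2)\,\kappa_*\Phi .$$

Choose $\vartheta$ small, and then $b$ small and no larger than in the Proposition. In the region $\beta\le\sqrt\Phi\le b$, $\delta\le b$, we have $m=O(b\sqrt\Phi)$ and $\zeta_t=\xi_t+O(b\sqrt\Phi)$. There Lemma 2 gives

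$$\frac{d\Phi}{d\alpha}\le-\frac{\kappa_1}T\Phi,\qquad\Big|\frac{d\bar V}{d\alpha}\Big|\le\frac{\kappa_1}{4T}\sqrt\Phi,\qquad h\le C\Phi.\tag{7}$$

Suppose a continuous family of starting states, indexed by $\theta\in\Theta_b$, satisfies

$$|\bar V-I-\theta|<b/3,\qquad\sqrt\Phi<b/3,\qquad\delta<b.\tag{8}$$

We claim that one of its trajectories satisfies $\beta\le\sqrt\Phi$ for all time.

Assume not, and let $\tau(\theta)$ be the first time at which $\beta\ge\sqrt\Phi$. This time is finite. We have $\beta>0$ there, because $\beta=\Phi=0$ is an equilibrium, which would satisfy the claim. By (7), $\beta-\sqrt\Phi$ has positive derivative wherever $0<\beta=\sqrt\Phi\le b$. Hence $\tau$ is continuous.

The map $\theta\mapsto\bar V(\tau(\theta))-I$ is therefore continuous and nowhere zero on $\Theta_b$. On the boundary of $\Theta_b$, (8) gives $\tau=0$, so the map is within $b/3$ of the identity. This contradicts Brouwer's theorem and proves the claim.

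By (7), the trajectory just found satisfies $h\le Ce^{-\kappa_1\alpha/T}$, with time counted from the start of revision.

**Steering.** Let $\mathcal U$ be a small compact neighbourhood of $[V_0]$ in the full state space, including the teacher overlaps. Fix $h_1>0$.

Take $X\in\mathcal U$ with $\delta=0$ and $h\ge h_1$. The Proposition provides a continuous family of protocols, with bounded durations and learning rates, whose endpoints satisfy (8) after a permutation of the units. By continuous dependence, the same family works for all starting states near $X$, including those with $\delta>0$.

The states $X$ under consideration form a compact set. A finite subcover gives constants $\delta_0,\alpha_1,\eta_2$ such that every state of $\mathcal U$ with $h\ge h_1$ and $\delta\le\delta_0$ can be steered to a family satisfying (8). This takes time at most $\alpha_1$ and uses $\eta\le\eta_2$.

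**Heating.** By Gaussian differentiation with respect to the covariance, the derivative of $\varepsilon_s$ along $N_t$ is

$$\tfrac12\sum_{k,l}(N_t)_{kl}\,v_{sk}v_{sl}\,\mathbb E[g'(w_k\cdot x)g'(w_l\cdot x)]+\tfrac12\sum_k(N_t)_{kk}\,v_{sk}\,\mathbb E[\Delta_sg''(w_k\cdot x)].$$

By (2) this equals $n_t[\frac A2(v_s\cdot v_t)^2+o(1)]$ as $\mathcal U$ shrinks and $h\to0$. Since $v_t\neq0$, its sum over $s$ is at least $c\,\varepsilon_t$. For states in $\mathcal U$ with small $h$, interleaving therefore gives

$$\frac{dh}{d\alpha}\ge(c\eta^2-C\eta)h,\qquad\Big|\frac{dX}{d\alpha}\Big|\le C(\eta+\eta^2)\sqrt h .$$

Choose $K>0$ with $\kappa_1(1-\kappa/(TK))\ge\kappa$, and then $\eta_1$ such that $dh/d\alpha\ge Kh$ at $\eta=\eta_1$. From an initial error $0<h_0<h_1$, the level $h_1$ is reached within time $K^{-1}\log(h_1/h_0)$. The growth is exponential, so the state moves by only $O(\sqrt{h_1})$. Fix $h_1\le1$, and then $\delta_0$, small enough that it stays in $\mathcal U$. If $h_0\ge h_1$, skip this phase.

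**Conclusion.** If $h_0\le e^{-\kappa\alpha_F/T}$, take $\eta\equiv0$. Otherwise heating lasts at most $\kappa\alpha_F/(TK)$. For $\alpha_F$ above a constant, the three phases fit in the horizon and give

$$h(\alpha_F)\le C\exp\Big[-\frac{\kappa_1}T\Big(\alpha_F-\frac{\kappa\alpha_F}{TK}-\alpha_1\Big)\Big]\le C'e^{-\kappa\alpha_F/T}.$$

Smaller horizons are covered by taking $\eta\equiv0$ and enlarging $C'$. We set $\eta_{\max}=\max\{\eta_*,\eta_1,\eta_2\}$. ∎

## D Proof of Theorem 2

Here $\delta^2=2(1-\gamma)$ and $a=a_1$.

### D.1 Small error forces specialisation

Define

$$\mathsf d^2=\min\Big\{|V-I|^2+\delta^{-2}\sum_t|w_t-a_t|^2\Big\}.$$

The minimum is over permutations of the units, and over simultaneous sign changes of a unit and its column of $V$.

**Lemma 5.** *For small $\delta>0$, every state satisfies $h\ge c\,\delta^4\min\{1,\mathsf d^2\}$, where $c>0$ depends only on $T$.*

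*Proof.* Otherwise there is a sequence with $\delta\to0$, $\mathsf d>0$ and $h=o(\delta^4\min\{1,\mathsf d^2\})$. We keep $a$ fixed and pass to subsequences freely. The vectors $s_t=(a_t-a)/\delta$ converge to the vertices of a regular simplex in $a^\perp$, with $s_1=0$.

*All units approach $\pm a$.* Let $\hat y_t=g_{a_t}+\Delta_t$ be the student's outputs. The functions $\hat y_1$ and $(\hat y_t-\hat y_1)/\delta$, $t\ge2$, converge to the independent functions $g(z)$ and $g'(z)\,s_t\cdot x$. They therefore form a basis of the span of the $T$ features. Hence each $g_{w_k}/\|g_{w_k}\|$ converges to a nonzero function $c\,g(z)+g'(z)\,s\cdot x$ with $s\perp a$.

A limit of normalised features is a multiple of some $g_w$, a linear function, or the sign of a linear function. If $s\ne0$, our limit is unbounded and not linear, which is impossible. So $s=0$, and this forces $w_k\to\pm a$. After sign changes, $w_k\to a$ for all $k$.

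*Each unit approaches its own teacher.* Put $U_k=(1,(w_k-a)/\delta)$ and $Y_t=(1,s_t)$. Lemma 1, applied at $a_t$ with $j=0,1,2$, gives

$$E_t:=\sum_kv_{tk}U_kU_k^\top-Y_tY_t^\top=O(\sqrt h/\delta^2)=o(\min\{1,\mathsf d\}).\tag{9}$$

The limits of the $Y_t$ are linearly independent. By (9), the matrices $U_kU_k^\top$ are independent, and their span converges to the span $\mathcal S$ of the limiting $Y_tY_t^\top$. Extending the limiting $Y_t$ to a basis shows two things:

(i) every rank-one element of $\mathcal S$ is a multiple of some $Y_tY_t^\top$;

(ii) if $Y_t\zeta^\top+\zeta Y_t^\top\in\mathcal S$ and $\zeta$ has first coordinate zero, then $\zeta=0$.

By (i), and because all first coordinates equal one, each $U_k$ converges to some $Y_t$. Two units cannot share a limit, since the normalised difference $U_kU_k^\top-U_lU_l^\top$ would then converge to a matrix contradicting (ii). After a permutation, $U_t-Y_t\to0$ for all $t$, and (9) gives $V\to I$.

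Finally, expand $E_t$. Its linear part is

$$\sum_k(V-I)_{tk}Y_kY_k^\top+Y_t(U_t-Y_t)^\top+(U_t-Y_t)Y_t^\top .$$

By (ii), this is an injective function of $(V-I,U-Y)$, uniformly along the sequence. The remainder is quadratic, so $\sum_t|E_t|\ge c\,\mathsf d$. This contradicts (9). ∎

### D.2 The four bounds

Let $b$ be a fixed vector in the teachers' span. While task $t$ is trained, the Cauchy–Schwarz inequality gives

$$\frac d{d\alpha}|w_k-b|^2\ge-2\eta\sqrt{(N_t)_{kk}}\,|w_k-b|+\eta^2(N_t)_{kk}.\tag{10}$$

For mixtures, average over $t$.

**(a)** For every $\eta$, the right side of (10) is at least $-|w_k-b|^2$. Taking $b=\pm a_2$ gives $|w_k\mp a_2|^2\ge\delta^2e^{-\alpha}$ for all $k$. Thus $\mathsf d^2\ge e^{-\alpha}$, and Lemma 5 applies.

**(b)** Put $\Psi=\Delta_1-\Delta_2$. Under interleaving,

$$\frac d{d\alpha}|v_1-v_2|^2=-\frac{2\eta}T\,\mathbb E\big[\Psi(\Psi+g_{a_1}-g_{a_2})\big]\le\frac\eta{2T}\|g_{a_1}-g_{a_2}\|^2\le\eta\delta^2 .$$

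A signed permutation matrix has $|v_1-v_2|^2=2$. So $\mathsf d$ stays bounded below while $\delta^2\int\eta$ is small, and Lemma 5 applies.

**(c)** Probability vectors have norm at most one. For $\bar V$ near $V_0$, the product $\eta|\bar v_t|^2$ is therefore bounded away from $\eta_c$ from below. With $\vartheta=1/\eta_c$ we get $D_t\ge c\,\ell_t^2$. Since $m\le Cr^2$, Lemma 2 gives, for any task selection,

$$\frac{d\Phi}{d\alpha}\le C(\delta^2+\Phi)^2,\qquad\Big|\frac{d\bar V}{d\alpha}\Big|\le C(\delta^2+\Phi).$$

Initially $\Phi=O(\delta^2)$. For $\alpha\le c/\delta^2$ with $c$ small, it follows that $\Phi=O(\delta^2)$ and that $V$ stays near $V_0$. Since $v_1(0)$ is positive, $V_0$ is not a signed permutation matrix, and Lemma 5 applies.

**(d)** Put $\hat\varepsilon=\max_{\alpha\le\alpha_F}\varepsilon_1$ and $D=\sum_k|w_k-a|^2$. We may assume that $\hat\varepsilon$ is below a small constant.

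Choose $c_1>0$ such that the closed ball of radius $c_1$ around $v_1(0)$ contains only positive vectors. By Lemma 5, if $c$ is small, $v_1$ first reaches the boundary of this ball at some time $\alpha'\le\alpha_F$. On $[0,\alpha']$, Lemma 1 and continuity from $D(0)=0$ give

$$D+|\sigma_1|\le C\sqrt{\hat\varepsilon}.$$

In particular $|p_1(\alpha')-p_1(0)|\ge c_1/2$.

By (10) and (2),

$$\frac{dD}{d\alpha}\ge-2D+\frac{\eta^2}2\sum_t\nu_t\operatorname{tr}N_t\ge-2D+c\,\nu_1\eta^2\varepsilon_1 .$$

Integration gives $\int_0^{\alpha'}\nu_1\eta^2\varepsilon_1\le C(1+\alpha_F)\sqrt{\hat\varepsilon}$. We also have $|dp_1/d\alpha|\le C\nu_1\eta\sqrt{\varepsilon_1D}$. Therefore

$$\frac{c_1}2\le C\Big(\int_0^{\alpha'}\nu_1\eta^2\varepsilon_1\Big)^{1/2}\Big(\int_0^{\alpha'}D\Big)^{1/2}\le C(1+\alpha_F)\sqrt{\hat\varepsilon},$$

which is the claimed bound. ∎
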